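# The cost of negative labels in Naive Bayes text classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A negative label names a class to which a document does not belong. We determine, up to logarithmic factors, the minimax excess risk of learning from any mixture of exact and negative labels in the multinomial Naive Bayes model. We assume $k$ classes, $v\ge k^2$ words, and documents of at least polylogarithmic length. The class priors and word distributions are arbitrary and need not be identifiable from the text. Excess risk $\varepsilon$ takes about $kv/\varepsilon^2$ exact labels, and about $\min\{k,\varepsilon^{-2}\}$ times as many negative labels. So at fixed accuracy a negative label is as valuable as an exact one, up to logarithms, however many classes there are. For documents of fixed length $m$ the ratio is instead $k^{\Theta(1/m)}$. The upper bounds extend to unreliable annotators and to general likelihoods.

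## 1 Introduction

Choosing the correct class of a document from a long list takes time and expertise, while crossing off a wrong class takes little of either. A reader who cannot tell algebraic geometry from number theory can still say that a paper is not about cooking. Chen et al. [1] proposed to reduce labeling costs by training Naive Bayes classifiers on such negative labels. They gave two estimators with small variance. Both have a bias that need not vanish as the sample grows, so their results leave the basic question open: how many negative labels replace one exact label?

The natural guess is $k-1$. If a document could belong to either of two classes, a random negative label decides between them with probability $1/(k-1)$. If the guess were right, negative labels would lose their value when the list of classes is long, which is when they are most wanted.

We show that the guess is wrong for Naive Bayes. With $n_1$ exact labels and $n_2$ negative labels, the minimax excess risk is, up to logarithmic factors,
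$$
\min\left\{1,\ \sqrt{\frac{kv}{n_1+n_2/(k-1)}},\ \left(\frac{kv}{n_1+n_2}\right)^{1/4}\right\}.
$$
The two kinds of label count equally in the last term. The reason is that a weakly labeled document still supplies all of its text.

The difficulty is to use the text when it does not determine the model, and to do so without losing a power of $k$. Our main tool is a covering theorem. Among all models whose document laws lie within $\delta$ of a given one, there are only $\exp(\widetilde O(k^2))$ different classifiers at accuracy $\widetilde O(\sqrt\delta)$, whatever the vocabulary size. The labels only have to choose from this list. Here and below, a tilde hides logarithmic factors. The results concern sample complexity, and the estimator uses exhaustive search.

Section 2 reviews earlier work. Section 3 gives the model and a baseline estimator. Section 4 proves the main result and its extensions, and Section 5 lists open questions.

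## 2 Related work

Negative labels are also called complementary labels. Ishida et al. [2] gave unbiased risk estimators for them, later extended to several negative labels per example [3] and to additional unlabeled data [4]. These papers prove upper bounds for discriminative learning that deteriorate polynomially with $k$.

Using unlabeled text in Naive Bayes goes back to Nigam et al. [5]. The classical theory of Castelli and Cover [6] assumes that the mixture components can be identified. Dan et al. [7] bound the excess risk through the error in the estimated mixing measure. Tosh et al. [8] recover topic posteriors of half documents by contrastive learning, with an error that depends on a least singular value. None of these conditions is available here. Even identifiability can require documents of $2k-1$ words [9], and we allow much shorter ones.

The closest sharp rates concern Gaussian mixtures. Ţifrea et al. [10] found the semi-supervised minimax rate for two symmetric components. Maximizing it over the signal strength gives the shape of our rate for $k=2$. Doss et al. [11] showed that a $k$-atomic mixing measure in $\mathbb R^d$ can be estimated at the optimal rate $(d/n)^{1/4}+n^{-1/(4k-2)}$, up to factors depending on $k$. The exponent $1/4$ is therefore familiar. What is new here is the sharp dependence on $k$, for arbitrary word distributions, and this dependence decides the value of a negative label.

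We borrow several ideas. Restricting the candidates with unlabeled data and then selecting from a cover follows Balcan and Blum [12]. The weights $y_i-z_i$ in our score come from the likelihood ratio $L_2$ of [1]. We use the $\ell_1$ sparsification theorem of Talagrand [13], in the form given by Cohen and Peng [14], and the minimum distance estimate [15]. The first part of Lemma 1 is inspired by switching arguments for Boolean formulas [16], and the second by Han's entropy inequality. The lower bounds combine Assouad's method with the paired perturbation of Paninski [17].

## 3 Formulation

### 3.1 General setting

Let $k,v,m\ge2$. A *model* $\Theta=(\pi,\theta_1,\dots,\theta_k)$ consists of a distribution $\pi$ on the classes $[k]$ and distributions $\theta_i$ on the words $[v]$. The class $Y$ is drawn from $\pi$, and the document $X$ consists of $m$ independent words drawn from $\theta_Y$. The training documents are independent and form two datasets.

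1. Dataset $S_1$ has $n_1$ documents. We observe $X$ and $y_i=\mathbf 1\{Y=i\}$, and set $z=0$.
2. Dataset $S_2$ has $n_2$ documents. We observe $X$ and the indicator vector $z$ of $s$ crossed-off classes, and set $y=0$. Given $(X,Y)$, these classes form a uniformly random subset of $[k]\setminus\{Y\}$.

The case $s=1$ is the experimental setting of [1], and $s=0$ is semi-supervised learning. Put
$$
n=n_1+n_2,\qquad N=n_1+\frac{s\,n_2}{k-1},\qquad L=\log(kvmn).
$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

For a string $x$ of any length, write
$$
J_i(x)=\pi_i\prod_t\theta_i(x_t),\qquad P(x)=\sum_iJ_i(x),\qquad p_i(x)=\frac{J_i(x)}{P(x)}.
$$
Let $P_\Theta$ be the law of a full document. Primes indicate the same objects for a model $\Theta'$.

A classifier $h$ has accuracy $\operatorname{acc}(h)=\sum_{x\in[v]^m}J_{h(x)}(x)$. The Bayes classifier is $h_\Theta(x)=\arg\max_iJ_i(x)$, and the excess risk is $\mathcal E(h)=\operatorname{acc}(h_\Theta)-\operatorname{acc}(h)$. We study
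$$
\mathcal R=\inf_{\hat h}\ \sup_\Theta\ E\,\mathcal E(\hat h),
$$
where the infimum is over all learning rules.

### 3.2 Selecting a Naive Bayes classifier by a score

Define
$$
d(\Theta,\Theta')=\sum_{x\in[v]^m}\max_i|J_i(x)-J'_i(x)|.
$$
The accuracy of any classifier differs by at most $d$ between the two models. Hence, under $\Theta$,
$$
\mathcal E(h_{\Theta'})\le2d(\Theta,\Theta').\tag{3.1}
$$

Let $\mathcal G$ be the grid of models whose probabilities are multiples of $1/((k+mv)n)$. Then $\log|\mathcal G|\le CkvL$. By rounding, every $\Theta$ has some $\Theta'\in\mathcal G$ with
$$
\sum_{i,x}|J_i(x)-J'_i(x)|\le1/n.\tag{3.2}
$$

Set aside a *scoring sample* of $\lceil n_1/2\rceil$ documents from $S_1$ and $\lceil n_2/2\rceil$ from $S_2$. Summing over this sample, define
$$
T(h)=\sum_x\big(y_{h(x)}(x)-z_{h(x)}(x)\big).
$$

**Theorem 1.** *Let $\mathcal H$ be a finite list of classifiers, fixed before the scoring sample is seen, and let $\hat h$ maximize $T$ on $\mathcal H$.*

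1. *We have $E\,\mathcal E(\hat h)\le\min_{h\in\mathcal H}\mathcal E(h)+C\sqrt{\log(2|\mathcal H|)/N}$.*
2. *For $\mathcal H=\{h_\Theta:\Theta\in\mathcal G\}$, we have $E\,\mathcal E(\hat h)\le C\sqrt{kvL/N}$.*

The proof is standard and is given in the appendix. For $s=1$ this baseline pays the full factor $k-1$ for negative labels.

## 4 Main result

**Theorem 2.** *Assume $v\ge k^2$, $1\le s\le k-1$ and $m\ge2^{12}\log^3(kn)$. Then*
$$
c\,\rho\le\mathcal R\le CL^5\rho,\qquad\text{where}\quad
\rho=\min\left\{1,\ \sqrt{\frac{kv}{N}},\ \Big(\frac{kv}{n}\Big)^{1/4}\right\}.
$$

We prove the covering theorem in Section 4.1, the upper bound in Section 4.2, and the lower bound in Section 4.3.

### 4.1 Models that fit the same text

The covering argument uses one part of a document to test the distribution of another part. We first show that some part can be spared without much harm to the posterior of the true class. For a set $I$ of positions, $X_{-I}$ is the document with those positions deleted.

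**Lemma 1.** *Let $I_1,\dots,I_b$ be disjoint sets of $a\ge1$ positions each. For $K>0$, let $F_K$ be the event that $p_Y(X)>K\max_r p_Y(X_{-I_r})$. In every model the following hold.*

1. *If $b\ge\log k$ and $a\le m/(2^{12}b^3)$, then $\Pr(F_4)\le2e^{-b}$.*
2. *If $a=1$, then $\Pr(F_K)\le k^{1/b}/K$.*

*Proof.* **1.** Condition on $Y=i$. For a set $A$ of positions, put
$$
R_j(A)=\frac{\pi_j}{\pi_i}\prod_{t\in A}\frac{\theta_j(X_t)}{\theta_i(X_t)},
\qquad\text{so that}\qquad \frac1{p_i(X_A)}=\sum_jR_j(A).
$$
Let $\alpha_{ij}=\sum_w\sqrt{\theta_i(w)\theta_j(w)}$. Call $j$ *near* if $\alpha_{ij}\ge1-8b/m$, and *far* otherwise. The class $i$ is near.

If $j$ is far and $A=[m]\setminus I_r$, then $|A|\ge m/2$. Markov's inequality for $\sqrt{R_j(A)}$ gives
$$
\Pr\big(R_j(A)>1/k\mid Y=i\big)\le\sqrt{k\pi_j/\pi_i}\;e^{-4b}.
$$
Multiply by $\pi_i$ and sum over $i,j,r$. Except with probability $bk^{3/2}e^{-4b}\le e^{-b}$, the far classes contribute at most $1$ to each $1/p_Y(X_{-I_r})$.

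Now consider the near classes, again given $Y=i$. Let $I_0$ be the positions outside $I_1,\dots,I_b$. For $U\subseteq[b]$, write $I_U=I_0\cup\bigcup_{r\in U}I_r$ and
$$
Z(U)=\sum_{j\text{ near}}R_j(I_U)\ge1,\qquad
\zeta_{jr}=\prod_{t\in I_r}\frac{\theta_j(X_t)}{\theta_i(X_t)}-1.
$$
For near $j$,
$$
E|\zeta_{jr}|\le\|\theta_j^{\otimes a}-\theta_i^{\otimes a}\|_1\le2\sqrt{1-\alpha_{ij}^{2a}}\le8\sqrt{ab/m}\le\frac1{8b}.
$$
For nonempty $A\subseteq[b]\setminus U$, define
$$
W(U,A)=\sum_{j\text{ near}}\frac{R_j(I_U)}{Z(U)}\prod_{r\in A}|\zeta_{jr}|.
$$
This variable depends only on the words in $I_{U\cup A}$. By independence of the words,
$$
E\big[W(U,A)\mid X_{I_U}\big]\le(8b)^{-|A|}.\tag{4.1}
$$

Call a proper subset $U\subsetneq[b]$ *stable* if $\sum_AW(U,A)\le1/2$. If $U$ is stable, expanding the products $\prod_r(1+\zeta_{jr})$ shows that $|Z(U')/Z(U)-1|\le1/2$ for every $U'\supseteq U$. For any $r\notin U$ we then have $Z([b]\setminus\{r\})\le3Z([b])$. Together with the bound on the far classes, this gives
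$$
\frac1{p_i(X_{-I_r})}\le3Z([b])+1\le4Z([b])\le\frac4{p_i(X)},
$$
so $F_4$ does not occur.

It remains to bound the probability that no stable set exists. Define $Q([b])=1$ and, recursively,
$$
Q(U)=\sum_A2W(U,A)\,Q(U\cup A).
$$
If no set is stable, downward induction gives $Q(U)\ge1$ for every $U$. On the other hand, $Q(\emptyset)$ is a sum of products indexed by the ordered partitions of $[b]$, of which there are at most $b^b$. By successive conditioning and (4.1), each product has expectation at most $2^b(8b)^{-b}$. Thus $\Pr(Q(\emptyset)\ge1)\le4^{-b}\le e^{-b}$.

**2.** Let $\eta=\Pr(F_K)>0$, and let $\nu$ be the law of $(X,Y)$ given $F_K$. All entropies below are under $\nu$. Let $I=\bigcup_rI_r$. On $F_K$, every $t\in I$ satisfies $K<\theta_Y(X_t)/P(X_t\mid X_{-t})$.

Gibbs' inequality gives $E_\nu\log\theta_Y(X_t)\le-H(X_t\mid Y)$. Since $\mathrm{KL}(\nu_X\|P_\Theta)\le\log(1/\eta)$, the chain rule gives
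$$
-E_\nu\log P(X_t\mid X_{-t})\le H(X_t\mid X_{-t})+\log(1/\eta).
$$
Summing over $t\in I$, we obtain
$$
b\log(K\eta)\le\sum_{t\in I}\big[H(X_t\mid X_{-t})-H(X_t\mid Y)\big]\le H(X_I)-H(X_I\mid Y)\le\log k.\qquad\square
$$

We also need the following result.

**Sparsification** ([13]; [14, Theorem 1.1]). *For every real matrix $A$ with $q\ge2$ columns and every $0<\gamma\le1$, there is a matrix $A'$, consisting of $O_\gamma(q\log q)$ positively rescaled rows of $A$, such that*
$$
(1+\gamma)^{-1}\|Au\|_1\le\|A'u\|_1\le(1+\gamma)\|Au\|_1\qquad\text{for all }u\in\mathbb R^q.
$$

**Theorem 3 (covering theorem).** *Let $\Phi$ be a model, let $0<\delta\le1/2$, and put $b=\lceil\log(k/\delta)\rceil$. The set*
$$
\mathcal M=\{\Theta:\|P_\Theta-P_\Phi\|_1\le\delta\}
$$
*has a net $\mathcal N\subseteq\mathcal M$ for the distance $d$ with $\log|\mathcal N|\le Ck^2b^2$. Its radius can be taken to be*

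1. *$Cb^4\sqrt\delta$, if $m\ge2^{12}b^3$;*
2. *$Cm^2\big(k^{2/(m-1)}\delta\big)^{1/4}$, for every $m\ge2$.*

*Proof.* We partition the positions into $B$ blocks having at most two different lengths. For each block $I$ we choose $b_0$ disjoint sets $I_1,\dots,I_{b_0}$ outside $I$, each of size $|I|$, such that $\Pr(F_K)\le\eta$ in every model. Lemma 1 allows the following choices.

* In case 1, use blocks of length $\lfloor m/(2^{12}b^3)\rfloor$ and at most one shorter block. Then $B\le Cb^3$, and we take $b_0=b$, $K=4$, $\eta=\delta$.
* In case 2, use single words. Then $B=m$, and we take $b_0=m-1$, $K=k^{1/(2(m-1))}\delta^{-1/4}$, $\eta=k^{1/(m-1)}/K$.

In both cases it suffices to find a net of radius $CB(b_0K\sqrt\delta+\eta)$.

For a block length $a$ and $w\in[v]^a$, put $\lambda_i(w)=\prod_t\theta_i(w_t)$ and $\lambda(w)=(\lambda_i(w))_{i\in[k]}$. Define a seminorm on $\mathbb R^k$ by
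$$
|u|_{\Theta,a}=\sum_{x\in[v]^{m-2a}}E_\sigma\Big|\sum_i\sigma_iJ_i(x)u_i\Big|,
$$
where $\sigma$ is uniform on $\{\pm1\}^k$. By Jensen's inequality, $|u|_{\Theta,a}\ge\sum_x\max_iJ_i(x)|u_i|$. Set
$$
D_a(\Theta,\Theta')=\sum_{w\in[v]^a}|\lambda(w)-\lambda'(w)|_{\Theta,a}.
$$

*Step 1: it suffices to compare single blocks.* We claim that
$$
\sum_{x\in[v]^m}\max_i\big(J_i(x)-J'_i(x)\big)_+\le\|\pi-\pi'\|_1+\sum_I\big(b_0K\,D_{|I|}(\Theta,\Theta')+\eta\big).\tag{4.2}
$$
Let $u_i(w)=(1-\lambda'_i(w)/\lambda_i(w))_+\in[0,1]$, with $u_i(w)=0$ if $\lambda_i(w)=0$. For nonnegative numbers $r_j$ we have $(1-\prod_jr_j)_+\le\sum_j(1-r_j)_+$. So, whenever $J_i(x)>0$,
$$
\big(J_i(x)-J'_i(x)\big)_+\le J_i(x)\Big[(1-\pi'_i/\pi_i)_++\sum_Iu_i(x_I)\Big].
$$
The first term contributes at most $\|\pi-\pi'\|_1$ to the left side of (4.2). The block $I$ contributes at most $E\max_ip_i(X)u_i(X_I)$. The pairs $(x,i)$ in $F_K$ have total probability at most $\eta$, so
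$$
E\max_ip_i(X)u_i(X_I)\le\eta+K\sum_{r=1}^{b_0}E\max_ip_i(X_{-I_r})u_i(X_I).
$$
With $a=|I|$, the string $X_{-I_r}$ consists of $X_I$ and $m-2a$ other words. Each expectation on the right therefore equals
$$
\sum_{x\in[v]^{m-2a}}\ \sum_{w\in[v]^a}\max_iJ_i(x)\big(\lambda_i(w)-\lambda'_i(w)\big)_+\le D_a(\Theta,\Theta').
$$
This proves (4.2).

*Step 2: signed mixtures lie near a known subspace.* Let $\phi_1,\dots,\phi_k$ be the word distributions of $\Phi$, and let $V_a$ be the span of the functions $\phi_j^{\otimes a}$ on $[v]^a$. Its dimension is at most $k$. For $\Theta\in\mathcal M$ and $g\in\mathbb R^k$, put
$$
e(g)=\min_{\psi\in V_a}\Big\|\sum_ig_i\lambda_i-\psi\Big\|_1.
$$
Write $g_{x,\sigma}=(\sigma_iJ_i(x))_{i\in[k]}$. We claim that, for every sign vector $\sigma$,
$$
\sum_{x\in[v]^{m-2a}}e(g_{x,\sigma})\le\sqrt\delta.\tag{4.3}
$$
Fix $x$. By duality there is a function $f$ orthogonal to $V_a$, with $|f|\le1$, such that $e(g_{x,\sigma})=\sum_i\sigma_iJ_i(x)\langle\lambda_i,f\rangle$. Cauchy–Schwarz gives
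$$
e(g_{x,\sigma})^2\le P(x)\sum_iJ_i(x)\langle\lambda_i,f\rangle^2=P(x)\sum_{w,w'}P_\Theta(xww')f(w)f(w').
$$
The last sum vanishes when $P_\Theta$ is replaced by $P_\Phi$, because $f$ is orthogonal to $V_a$. It is therefore at most
$$
\delta_x=\sum_{w,w'}|P_\Theta(xww')-P_\Phi(xww')|.
$$
Since $\sum_xP(x)=1$ and $\sum_x\delta_x\le\delta$, we have $\sum_x\sqrt{P(x)\delta_x}\le\sqrt\delta$. This proves (4.3).

*Step 3: every model has a short sketch.* Form the matrix with $k+1$ columns whose rows are $2^{-k}\big(g_{x,\sigma},\,e(g_{x,\sigma})\big)$, for all $x$ and $\sigma$. Sparsify it with $\gamma=1$. Since $e$ is positively homogeneous, the resulting rows have the form $(g_\ell,e(g_\ell))$ for $\ell=1,\dots,M$, where $M\le Ck\log k$. By adding zero rows, we use the same $M$ for every model.

Testing on the vectors $(u,0)$ and $(0,1)$, and using (4.3), gives
$$
\tfrac12|u|_{\Theta,a}\le\sum_\ell|\langle g_\ell,u\rangle|\le2|u|_{\Theta,a},
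\qquad\sum_\ell e(g_\ell)\le2\sqrt\delta.\tag{4.4}
$$
Let $\psi_\ell\in V_a$ attain $e(g_\ell)$. The $i$th coordinate vector has seminorm $\pi_i$, so $\sum_\ell\|g_\ell\|_1\le2$. Consequently $\sum_\ell\|\psi_\ell\|_1\le2+2\sqrt\delta\le4$.

The *sketch* of $\Theta$ consists of $\pi$ and all pairs $(g_\ell,\psi_\ell)$, for each of the at most two block lengths. The spaces $V_a$ depend only on $\Phi$, so all sketches lie in one vector space of dimension at most $k+4kM$. Give this space the norm that adds the $\ell_1$ norms of the components. Every sketch has norm at most $13$.

*Step 4: close sketches give close models.* Suppose the sketches of $\Theta,\Theta'\in\mathcal M$ are within $\delta$. By (4.4) and the triangle inequality,
$$
\begin{aligned}
D_a(\Theta,\Theta')&\le2\sum_\ell\sum_w\big|\langle g_\ell,\lambda(w)-\lambda'(w)\rangle\big|\\
&\le2\sum_\ell\Big(e(g_\ell)+\|\psi_\ell-\psi'_\ell\|_1+e'(g'_\ell)+\|g_\ell-g'_\ell\|_1\Big)\le10\sqrt\delta.
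\end{aligned}
$$
The same bound holds with the models interchanged. Applying (4.2) in both directions gives $d(\Theta,\Theta')\le CB(b_0K\sqrt\delta+\eta)$.

Finally, let $\mathcal N\subseteq\mathcal M$ be a maximal family whose sketches are pairwise more than $\delta$ apart. It is a net of the required radius. A volume comparison gives $|\mathcal N|\le(1+26/\delta)^{k+4kM}$, so $\log|\mathcal N|\le Ck^2b^2$. $\square$

The list in Theorem 1 has logarithmic size about $kv$. Once the document law is approximately known, Theorem 3 reduces this to about $k^2$.

### 4.2 Text classification with a two-stage estimator

Put
$$
\delta=\frac3n+4\sqrt{\frac{2\log(2n|\mathcal G|^2)}n}\le C\sqrt{\frac{kvL}n}.
$$
If $\delta>1/2$, output any classifier. Otherwise proceed in two stages.

1. Let $\hat P$ be the empirical law of the documents outside the scoring sample, ignoring their labels. Let $\mathcal A$ consist of the sets $\{x:P_\Theta(x)>P_{\Theta'}(x)\}$ with $\Theta,\Theta'\in\mathcal G$. Choose $\Phi\in\mathcal G$ to minimize $\max_{A\in\mathcal A}|P_\Phi(A)-\hat P(A)|$.
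2. Take the net $\mathcal N$ of Theorem 3 for $\Phi$ and $\delta$, with the smaller available radius. Output the classifier $\hat h$ that maximizes $T$ on $\{h_\Theta:\Theta\in\mathcal N\}$.

**Theorem 4.** *For all $k,v\ge2$ and $0\le s\le k-1$, this estimator has the following properties.*

1. *If $m\ge2^{12}\log^3(kn)$, then*
$$
E\,\mathcal E(\hat h)\le CL^5\Big(\frac{kv}n\Big)^{1/4}+\frac{CLk}{\sqrt N}.
$$
2. *For every $m\ge2$,*
$$
E\,\mathcal E(\hat h)\le Cm^2\Big(\frac{k^{1+4/(m-1)}vL}n\Big)^{1/8}+\frac{CLk}{\sqrt N}.
$$

*Proof.* If $\delta>1/2$, both bounds are trivial. Otherwise $n\ge6$, and the first stage uses at least $n/4$ documents. The minimum distance estimate satisfies [15, Theorem 6.3]
$$
\|P_\Phi-P_\Theta\|_1\le3\min_{\Theta'\in\mathcal G}\|P_{\Theta'}-P_\Theta\|_1+4\max_{A\in\mathcal A}|\hat P(A)-P_\Theta(A)|.
$$
By (3.2), Hoeffding's inequality and $|\mathcal A|\le|\mathcal G|^2$, the right side is at most $\delta$ with probability at least $1-1/n$. On this event the true model lies in $\mathcal M$. By (3.1), the list then contains a classifier whose excess risk is at most twice the radius of the net.

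The list is independent of the scoring sample. Also $b\le\log(kn)\le L$, because $\delta\ge3/n$. Theorem 1 therefore adds at most $CLk/\sqrt N$ to the risk, and the failure event adds at most $1/n$. Substituting the two radii of Theorem 3 gives the two bounds. $\square$

### 4.3 A matching lower bound

**Theorem 5.** *If $v\ge2k$, then $\mathcal R\ge c\rho$ for every $m\ge2$ and $0\le s\le k-1$.*

*Proof.* Form $G=\lfloor k/2\rfloor$ groups. Group $g$ has two classes $(g,\sigma)$, $\sigma=\pm1$, each with prior $1/(2G)$. A leftover class has prior zero. Reserve one *anchor word* for each group, and $D\ge v/4$ pairs of *informative words* $(\ell,\omega)$, with $\ell\in[D]$ and $\omega=\pm1$.

Fix $0<\Delta\le1/2$. For $\xi\in\{\pm1\}^{G\times D}$, class $(g,\sigma)$ gives probability $1-1/m$ to the anchor of $g$, and
$$
\theta_{(g,\sigma)}(\ell,\omega)=\frac{1+\Delta\sigma\omega\xi_{g\ell}}{2Dm}.\tag{4.5}
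$$

*Reduction to testing.* Let $\beta_g$ be the law of a document from group $g$ when $\Delta=0$. Let $\mathcal X_{g\ell}$ consist of the documents with $m-1$ anchors of $g$ and one word from pair $\ell$. These sets are disjoint, and $\beta_g(\mathcal X_{g\ell})=w_0/D$, where $w_0=(1-1/m)^{m-1}\ge1/e$.

On $x\in\mathcal X_{g\ell}$ with informative word $(\ell,\omega)$, the Bayes class is $(g,\omega\xi_{g\ell})$. Every other prediction loses at least $\Delta\beta_g(x)/G$ in accuracy. So the losses of any classifier on $\mathcal X_{g\ell}$ under the two values of $\xi_{g\ell}$ add up to at least $\Delta w_0/(GD)$.

Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. This is subadditive over products, and total variation distance is at most $H$. Suppose that flipping any one entry of $\xi$ changes the law of the training sample by $H^2\le1/4$. Averaging over uniform $\xi$ and summing the two-point bounds over $(g,\ell)$ then gives
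$$
\mathcal R\ge\Delta w_0/4.\tag{4.6}
$$

*The effect of one flip.* Reveal the group of every training document, which can only increase $H^2$. For a document in $S_2$, the other class in its group is crossed off with probability $s/(k-1)$, independently of $(X,Y)$. In that case the label is exact. Otherwise it adds no information.

Flip $\xi_{g\ell}$. Only documents of group $g$ are affected. Condition on the positions of the informative words and on their pair indices, whose joint law does not depend on $\sigma$ or $\xi$. Let $U$ be the number of words from pair $\ell$, and $V$ the number from other pairs. Then $EU=1/D$ and $E[UV]\le1/D$.

Let $A_\sigma$ and $B_\sigma$ be the densities of these two sets of signs under class $(g,\sigma)$, relative to uniform signs. The flip interchanges $A_+$ and $A_-$. Under uniform signs the two sets are independent, and
$$
E\big(\sqrt{A_+}-\sqrt{A_-}\big)^2=2-2(1-\Delta^2)^{U/2}\le2U\Delta^2.
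$$
The same holds for $B$, with $V$ in place of $U$. An exactly labeled document of group $g$ thus contributes at most $2\Delta^2/D$ to $H^2$.

For an unlabeled document, the densities before and after the flip are $f=(A_+B_++A_-B_-)/2$ and $f'=(A_-B_++A_+B_-)/2$. They satisfy
$$
\begin{aligned}
\big(\sqrt f-\sqrt{f'}\big)^2\le\frac{(f-f')^2}{f+f'}
&=\frac12\cdot\frac{(A_+-A_-)^2}{A_++A_-}\cdot\frac{(B_+-B_-)^2}{B_++B_-}\\
&\le2\big(\sqrt{A_+}-\sqrt{A_-}\big)^2\big(\sqrt{B_+}-\sqrt{B_-}\big)^2.
\end{aligned}
$$
Such a document contributes at most $8\Delta^4E[UV]\le8\Delta^4/D$. For the whole sample,
$$
H^2\le\frac{2N\Delta^2+8n\Delta^4}{GD}.
$$
Since $GD\ge kv/12$, this is at most $1/4$ for $\Delta=c\rho$. Now (4.6) proves the theorem. $\square$

*Proof of Theorem 2.* The lower bound is Theorem 5. If $n\le kv$, then $\rho=1$ and the upper bound is trivial. Otherwise, $s\ge1$ gives $N\ge n/k$, and $v\ge k^2$ gives
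$$
\frac{k^2}N\le\frac{k^3}n\le\frac{kv}n\le\sqrt{\frac{kv}n}.
$$
So Theorem 4(1) gives risk at most $CL^5(kv/n)^{1/4}$, while Theorem 1(2) gives $C\sqrt{kvL/N}$. Use the estimator with the smaller bound. $\square$

**Corollary 1.** *Let $s=1$, $v\ge k^2$, $\varepsilon\le c$ and $m\ge C\log^3(v/\varepsilon)$. Up to factors polylogarithmic in $mv/\varepsilon$, the following hold.*

1. *Excess risk $\varepsilon$ takes $kv\varepsilon^{-2}$ documents with exact labels, or $kv\varepsilon^{-2}\min\{k,\varepsilon^{-2}\}$ documents with negative labels.*
2. *If a negatively labeled document costs $1$ and an exactly labeled one costs $\kappa\ge1$, the least budget that achieves excess risk $\varepsilon$ is*
$$
\frac{kv}{\varepsilon^2}\,\min\{\kappa,\ k,\ \varepsilon^{-2}\}.
$$

*Proof.* By Theorem 5, it is necessary that $N\ge ckv/\varepsilon^2$ or $n\ge ckv/\varepsilon^4$. By Theorem 2, either condition suffices up to logarithms. This gives part 1. For part 2, the budget $\kappa n_1+n_2$ is at least both $n$ and $\min\{\kappa,k-1\}N$, and the cheaper option in part 1 attains the resulting bound. $\square$

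For example, suppose an exact label requires checking all $k$ classes, so that $\kappa\approx k$. Then negative labels reduce the total cost by a factor of about $k\varepsilon^2$ whenever this exceeds one.

### 4.4 Text classification with short documents

The next theorem shows that the document length in Theorem 2 must grow with $k$.

**Theorem 6.** *Fix $m\ge2$ and $0<\varepsilon<m!/(8m^m)$. Let $k\ge2^m$, $v\ge k^2$, $n_1=0$ and $s=1$. The least $n_2$ for which $\mathcal R\le\varepsilon$ satisfies*
$$
c_m\,k^{1+1/(m-1)}\,v\ \le\ n_2\ \le\ C_{m,\varepsilon}\,k^{1+4/(m-1)}\,v\log^2v.
$$

*Proof.* The upper bound follows from Theorem 4(2), since $k^2/N\le kv/n$.

For the lower bound we change the anchors in Theorem 5. Put $R=\lfloor(k/2)^{1/(m-1)}\rfloor\ge2$, and index the groups by $g\in[R]^{m-1}$, so that $G=R^{m-1}$. Unused classes have prior zero. The anchors are the pairs in $[m-1]\times[R]$. Both classes of group $g$ give probability $1/m$ to each anchor $(t,g_t)$. There are $(m-1)R\le G$ anchors, so we may keep (4.5), with $D\ge v/4$ and $\Delta=1/2$.

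Now let $\mathcal X_{g\ell}$ consist of the documents containing all $m-1$ anchors of $g$ and one word from pair $\ell$. The reduction (4.6) holds with $w_0=m!/m^m$.

The probability of seeing document $x$ with negative label $j$ is $(P(x)-J_j(x))/(k-1)$. Flipping $\xi_{g\ell}$ affects only documents that have $\beta_g(x)>0$ and contain a word from pair $\ell$. Their total $\beta_g$-mass is at most $1/D$. There are two cases.

* *The document has one informative word.* Then $P(x)$ is unchanged, so only the two labels $j=(g,\pm1)$ are affected. Since $(\sqrt p-\sqrt q)^2\le|p-q|$, the contribution to $H^2$ is at most $C\beta_g(x)/(Gk)$.
* *The document has at least two informative words.* Then some anchor coordinate is missing, so at least $R$ groups $g'$ have $\beta_{g'}(x)=\beta_g(x)$. Hence $P(x)-J_j(x)\ge c_mR\beta_g(x)/G$ for every $j$, while the flip changes this quantity by at most $C_m\beta_g(x)/G$. Since $(\sqrt p-\sqrt q)^2\le(p-q)^2/(p+q)$, the contribution summed over $j$ is at most $C_m\beta_g(x)/(GR)$.

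As $R\le k$, the whole sample has $H^2\le C_mn_2/(GRD)$. Since $GR=R^m\ge c_mk^{1+1/(m-1)}$, this is at most $1/4$ when $n_2\le c_mk^{1+1/(m-1)}v$. Then (4.6) gives $\mathcal R\ge m!/(8m^m)>\varepsilon$. $\square$

By Theorems 1 and 5, exact labels need about $kv$ documents at a small fixed $\varepsilon$. The ratio for fixed length is therefore $k^{\Theta(1/m)}$, up to logarithms.

### 4.5 Unreliable annotators and general likelihoods

Chen et al. [1] close by asking about general likelihood functions, and about other estimators in which correct labels cancel incorrect ones. We answer both questions for the excess risk.

**Corollary 2.** *Theorems 1 and 4 remain true in each of the following settings.*

1. *Given $(X,Y)$, the annotator crosses off the true class with probability $\alpha$ and each wrong class with probability $\beta>\alpha$, and $N$ is replaced by*
$$
\frac{(n_1+(\beta-\alpha)n_2)^2}{n_1+\beta n_2}.
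$$
*The estimators do not need to know $\alpha$ or $\beta$.*

2. *Words take values in any measurable space, and the $\theta_i$ belong to a known family of densities that contains an $L_1$ $\gamma$-net of size at most $\gamma^{-v}$ for every $\gamma\le1/2$.*

*Proof.* **1.** Labels enter only through Theorem 1, which the appendix proves in this generality.

**2.** Build $\mathcal G$ from a $1/(2n)$-net for $\pi$ and a $1/(2mn)$-net for each $\theta_i$. Then (3.2) and the bound on $|\mathcal G|$ still hold. Replace sums over words by integrals.

The only step that needs a finite space is the sparsification in Step 3 of Theorem 3. There, first sample rows with probability proportional to their norms. By the uniform law of large numbers on the unit sphere of their essential span, finitely many rescaled rows reproduce the integral seminorm within a factor $4/3$. Sparsifying these rows with $\gamma=1/2$ gives (4.4). $\square$

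## 5 Conclusion

For Naive Bayes with a large vocabulary and documents of at least polylogarithmic length, one exact label is worth $\min\{k,\varepsilon^{-2}\}$ negative labels, up to logarithms. Several questions remain.

1. Can the rate of Theorem 2 be attained in polynomial time? We have also not optimized the logarithmic factors or the constant in the length condition.
2. Can $k^2$ in Theorem 3 be replaced by $k$? This would extend Theorem 2 to all $v\ge2k$.
3. What is the exact exponent for fixed document length? Theorem 6 places it between $1/(m-1)$ and $4/(m-1)$.
4. What is the rate when the choice of negative label depends on the text in an unknown way?

## Appendix A: Proof of Theorem 1

We use the annotation model of Corollary 2(1). The setting of Section 3 is the case $\alpha=0$, $\beta=s/(k-1)$. Put $\Gamma=n_1+(\beta-\alpha)n_2$ and $V=n_1+\beta n_2$, so that $N=\Gamma^2/V\le\Gamma$.

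**1.** For a document in $S_1$, we have $E\,y_{h(X)}=\operatorname{acc}(h)$. For a document in $S_2$, we have
$$
E\,z_{h(X)}=\beta-(\beta-\alpha)\operatorname{acc}(h)\le\beta.
$$
Hence $E\,T(h)=\Gamma'\operatorname{acc}(h)+c_0$, where $\Gamma'\ge\Gamma/2$ and $c_0$ do not depend on $h$. The summands of $T(h)$ are independent, are bounded by $1$ in absolute value, and have total variance at most $V$.

Let $\Lambda=\log(2|\mathcal H|)$. Bernstein's inequality and a union bound give
$$
E\max_{h\in\mathcal H}|T(h)-E\,T(h)|\le C\big(\sqrt{V\Lambda}+\Lambda\big).
$$
Since $\hat h$ maximizes $T$,
$$
E\,\mathcal E(\hat h)-\min_{h\in\mathcal H}\mathcal E(h)\le\frac{C(\sqrt{V\Lambda}+\Lambda)}\Gamma\le C\Big(\sqrt{\frac\Lambda N}+\frac\Lambda N\Big).
$$
If $\Lambda\le N$, the first term dominates. Otherwise the claim is trivial.

**2.** By (3.1) and (3.2), the list contains a classifier with excess risk at most $2/n$. Apply part 1 with $\log|\mathcal G|\le CkvL$ and $N\le n$. $\square$
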